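\documentclass[reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\form}[2]{\langle #1\vert #2\vert #1\rangle}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathds{1}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dC}{\mathds{C}}
\newcommand{\dR}{\mathds{R}}
\newcommand{\dE}{\mathds{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
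\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\title{Sharp Convergence Rates of the Quantum-Inspired Hierarchy for Rank-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semidefinite programs with a rank constraint occur throughout information theory. Yu, Simnacher, Nguyen, and G\"uhne relaxed them by a hierarchy of symmetric extensions and proved that it converges. We determine how fast it does so. Although the underlying de Finetti theorem has an error of order $1/N$ at level $N$, we prove that the error of the hierarchy is $O(N^{-3/2})$ under a standard regularity condition. For any constraint map and almost all attainable data, this holds uniformly in the objective function. The error drops to $O(N^{-2})$ if the constraint gradients also have constant complex rank, as they do for unitary channels and channels of bounded Kraus rank. No partial-transpose constraints are needed, and explicit instances show that both exponents are optimal. Finally, we show that without regularity the worst-case exponent for $n\times n$ matrices of rank at most $k\le n/2$ is $2^{-\Theta(nk)}$.
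\end{abstract}

\maketitle

\section{Introduction}

Hierarchies of semidefinite programs (SDPs) are a standard way to obtain certified bounds for non-convex problems. Their cost grows quickly with the level. Besides knowing that a hierarchy converges, one therefore wants to know which level is needed for a given accuracy.

A frequent source of non-convexity is a rank constraint, which can express the purity of a state, the unitarity of a channel, or a bound on a dimension. Yu, Simnacher, Nguyen, and G\"uhne \cite{Yu2022} rewrote rank-constrained SDPs as optimizations over separable states; see also Ref.~\cite{Yu2021}. From symmetric extensions \cite{DPS} they obtained upper bounds $\xi_N$ that decrease to the true value $\xi$. They also showed that level $N$ yields a separable state that violates the constraints by $O(nk/N)$. This does not by itself bound $\xi_N-\xi$.

Their proof uses the quantum de Finetti theorem \cite{CKMR}, whose optimal dependence on the dimension was recently found by Jeronimo, Wu, and Xu \cite{JWX}. Versions with linear constraints are given in Refs.~\cite{Berta,Zeiss}. The order $1/N$ in the de Finetti theorem cannot be improved, so a direct application cannot give a faster rate.

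Faster rates are known for stronger hierarchies. These impose a positive partial transpose (PPT) \cite{NOP} or, in the dual picture, allow all real sums of squares (SOS) \cite{FangFawzi}. In particular, Blomenhofer \emph{et al.} \cite{Blomenhofer} announced the optimal rates for the real SOS hierarchy: $N^{-4}$ for linearly independent constraint gradients, and $N^{-2}$ up to logarithms in general. The bounds $\xi_N$, however, use only squared moduli of holomorphic polynomials, like the cheaper complex hierarchy of Josz and Molzahn \cite{Josz}; see Ref.~\cite{Wang} for intermediate relaxations. Our examples will show that neither of the real rates holds for $\xi_N$.

In this paper, we prove that the unmodified hierarchy of Ref.~\cite{Yu2022} nevertheless converges faster than $1/N$ on regular instances, and we find the exact exponents. They are $3/2$ and $2$, depending on how the feasible manifold is placed relative to the complex structure of the Hilbert space. The gain comes from the fact that the objective function and the constraints are expectation values on a single party. To our knowledge, neither the upper bounds nor the matching lower bounds were known.

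In Sec.~II we recall the hierarchy, state the rates, and reduce them to a local estimate. Section~III contains applications and the two extremal instances. In Sec.~IV we treat instances without any regularity. The longer proofs are in the appendices.

\section{Rank-constrained SDP and convergence rates}

We study the problem
\begin{equation}
\begin{aligned}
\xi=\max_\rho\ &\Tr(X\rho)\\
\text{s.t. }&\Lambda(\rho)=Y,\ \Tr(\rho)=1,\\
&\rho\ge0,\ \rank(\rho)\le k,
\end{aligned}
\label{eq:problem}
\end{equation}
where $\rho$ and $X$ are complex Hermitian $n\times n$ matrices and $\Lambda$ is a linear map. We always assume that the problem is feasible. For operators, $\norm{\cdot}$ is the spectral norm and $\norm{\cdot}_1$ the trace norm.

\subsection{The hierarchy and regular points}

Let $D=nk$ and write $\rho=\Tr_2\proj z$ with $z\in\dC^n\otimes\dC^k=\dC^D$. The real and imaginary parts of the entries of $\Lambda(\Tr_2\proj z)-\norm z^2Y$ have the form $\form zQ$ with Hermitian $Q$. Let $\cQ$ be the real span of these operators. With $\tX=X\otimes\I_k$ we have
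\begin{align}
\xi&=\max_{z\in\cV}\form z\tX,\label{eq:pure}\\
\cV&=\{z\mid\norm z=1,\ \form zQ=0\ \ \forall Q\in\cQ\}.\notag
\end{align}
We call a state $\Phi$ of $N$ parties $A,B,\dots$ \emph{$N$-feasible} if it is supported on the symmetric subspace of $(\dC^D)^{\otimes N}$ and
\begin{equation}
\Tr_A[(Q\otimes\I)\Phi]=0\qquad\forall Q\in\cQ.
\label{eq:feasible}
\end{equation}
Expectation values on one, two, or more distinct parties are written as $\mean G$, $\mean{G\otimes H}$, and so on. The hierarchy is
\begin{equation}
\xi_N=\max\{\mean\tX\mid\Phi\text{ is $N$-feasible}\}.
\end{equation}
Theorem~2 of Ref.~\cite{Yu2022} states that $\xi\le\xi_{N+1}\le\xi_N$ and $\xi_N\to\xi$.

A point $x\in\cV$ is \emph{regular} if there are $Q_1,\dots,Q_m\in\cQ$ such that the vectors $Q_jx$ are linearly independent over $\dR$, and every unit vector $z$ near $x$ with $\form z{Q_j}=0$ for all $j$ lies in $\cV$. This is the usual independence of the gradients, except that redundant constraints are allowed. A regular point $x$ is \emph{strongly regular} if the complex span of $\cQ z$ has constant dimension for $z\in\cV$ near $x$. In geometric terms, $\cV$ is then a Cauchy--Riemann (CR) submanifold near $x$.

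Regularity is typical, even if the constraints overdetermine $\rho$. This is a consequence of Sard's theorem; see Appendix~\ref{app:sard}.

\begin{observation}\label{obs:sard}
Fix $n$, $k$, and $\Lambda$. For almost every unit vector $z_0\in\dC^D$, the choice $Y=\Lambda(\Tr_2\proj{z_0})$ makes all points of $\cV$ regular.
\end{observation}

\subsection{Sharp rates}

We can now state the main results.

\begin{theorem}\label{thm:regular}
If all maximizers in Eq.~\eqref{eq:pure} are regular, there is a constant $C$ such that, for all $N$,
\begin{equation}
\xi_N-\xi\le CN^{-3/2}.
\end{equation}
If all points of $\cV$ are regular, one can take $C=C'\norm X$ with $C'$ independent of $X$. Moreover, there is an instance with $n=9$, $k=1$, and all points regular, for which $\xi_N-\xi\ge cN^{-3/2}$ with $c>0$.
\end{theorem}

\begin{theorem}\label{thm:strong}
If all maximizers in Eq.~\eqref{eq:pure} are strongly regular, there is a constant $C$ such that, for all $N$,
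\begin{equation}
\xi_N-\xi\le CN^{-2}.
\end{equation}
If all points of $\cV$ are strongly regular, one can take $C=C'\norm X$ with $C'$ independent of $X$. Moreover, there is an instance with $n=6$, $k=1$, and all points strongly regular, for which $\xi_N-\xi\ge cN^{-2}$ with $c>0$.
\end{theorem}

By convex duality, the uniform bounds are also statements about states. For any $N$-feasible $\Phi$, the reduced state on $\dC^n$ lies within trace distance $O(N^{-3/2})$, respectively $O(N^{-2})$, of a mixture of matrices that satisfy all constraints in Eq.~\eqref{eq:problem} exactly.

Nothing of this kind holds for two-party marginals, even without constraints. The symmetric state of $N$ qubits with $N/2$ excitations has $\mean{\sigma_z\otimes\sigma_z}=-1/(N-1)$, whereas every mixture of states $\proj z^{\otimes2}$ gives a nonnegative value.

\subsection{Reduction to a local estimate}

For a unit vector $y$, let $P_y=\I-\proj y$. For a $(2\ell+1)$-feasible state, we measure the concentration near $y$ by
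\begin{equation}
\eta(y)=\big\langle(P_y+\I/\ell)\otimes(P_y+\I/\ell)\big\rangle.
\end{equation}
This plays the role of a fourth moment of the distance from $y$. The following lemma is the core of the paper; see Appendix~\ref{app:local} for the proof.

\begin{lemma}\label{lem:local}
Let $\norm X\le1$ and let all maximizers be regular. Put $\vartheta=1$ if they are all strongly regular, and $\vartheta=3/4$ otherwise. There is a constant $C$ such that, for all $\ell\ge1$, all $(2\ell+1)$-feasible states, and all unit vectors $y$,
\begin{equation}
\mean\tX\le\xi+C\eta(y)^\vartheta.
\label{eq:local}
\end{equation}
If all points of $\cV$ are regular (strongly regular), this holds for $\vartheta=3/4$ ($\vartheta=1$) with $C$ independent of $X$.
\end{lemma}

The idea is to imitate the quantum fluctuations around a point of $\cV$ by a probability distribution on $\cV$. The formal covariance of these fluctuations need not be positive, because the state may be squeezed. A single-party observable, however, sees only the Hermitian part of the covariance, and this part can be imitated. Matching it gives $\vartheta=3/4$. At strongly regular points the third moments can be matched as well, which gives $\vartheta=1$. This second step is modeled on the mechanism behind the Fefferman--Phong inequality \cite{FP}.

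To deduce the upper bounds, we use the usual coherent-state measurement \cite{CKMR,Chiribella} and the fact that linear constraints survive conditioning \cite{Berta}. Let $\Phi$ be $N$-feasible and $d_r=\binom{D+r-1}{r}$. Measure $r$ parties with the effects $d_r\proj y^{\otimes r}\,\mathrm dy$, where $\mathrm dy$ is the uniform probability measure. These effects integrate to the symmetric projector. The conditional states $\Phi_y$ are $(N-r)$-feasible, and their average is a marginal of $\Phi$. For $j\le N-r$, the average of $\mean{\proj y^{\otimes j}}_{\Phi_y}$ is $d_r/d_{r+j}$. Hence
\begin{equation}
\begin{aligned}
\dE\mean{P_y}_{\Phi_y}&=\frac{D-1}{D+r},\\
\dE\mean{P_y\otimes P_y}_{\Phi_y}&=\frac{D(D-1)}{(D+r)(D+r+1)}.
\end{aligned}
\label{eq:condition}
\end{equation}
For $N\ge4$, take $\ell=\lfloor(N-1)/3\rfloor$ and $r=N-2\ell-1\ge\ell$. Then $\dE\,\eta(y)\le(D+1)^2/\ell^2$, where $\eta(y)$ is evaluated in $\Phi_y$. Averaging Eq.~\eqref{eq:local} and using Jensen's inequality gives
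\begin{equation}
\xi_N-\xi\le C[(D+1)/\ell]^{2\vartheta}.
\end{equation}
After rescaling $X$, this proves the upper bounds in Theorems~\ref{thm:regular} and \ref{thm:strong}.

\section{Examples}

We first apply the upper bounds to familiar constraints. Then we give the instances that complete the proofs of Theorems~\ref{thm:regular} and \ref{thm:strong}.

\subsection{Quantum channels and Gram matrices}

Suppose that $Gz\ne0$ for every $z\in\cV$ and every nonzero $G$ in the complex span of $\cQ$. Taking a basis of $\cQ$ for the $Q_j$ shows that all points are strongly regular.

This applies to Choi states of channels with input dimension $d$ and Kraus rank at most $k$. Here the constraint fixes the input marginal to $\I/d$, and $G$ acts on the input only, so $\norm{Gz}^2=\Tr(G^\dagger G)/d$. For $k=1$ and equal input and output dimensions we obtain two problems considered in Ref.~\cite{Yu2022}. A channel that passes level $N$ of the mixed-unitary test is within $O(N^{-2})$ of a mixed-unitary channel. The largest overlap of a state with a maximally entangled state, which decides faithfulness, is computed with error $O(N^{-2})$.

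The same argument applies to complex Gram matrices of $n$ unit vectors in dimension $k$, where all diagonal entries of $\rho$ equal $1/n$.

\subsection{An instance with rate $N^{-3/2}$}

Let $k=1$ and $z=(e,s,p,a,b,u,v,w,r)\in\dC^9$. We maximize $-f$, where
\begin{equation}
f=|u|^2+\re(v\bar p-w\bar b),
\end{equation}
under the following constraints, which are linear in $\proj z$:
\begin{equation}
\begin{gathered}
\im(s\bar e)=0,\quad u\bar e=p\bar s,\quad v\bar e=s\bar u+a\bar b,\\
w\bar e=a\bar p,\quad\norm z^2=2|e|^2.
\end{gathered}
\label{eq:ex1}
\end{equation}
Every nonzero solution can be rescaled to $e=1$. Then $s$ is real, $u=sp$, $v=s^2\bar p+a\bar b$, and $w=a\bar p$. It follows that $f=2s^2(\re p)^2$, so $\xi=0$.

In the chart $e=1$, the first seven real equations define a graph over $(\re s,p,a,b,r)$. On this graph, scale $s,r$ by $\lambda$ and $p,a,b$ by $\lambda^2$. Every coordinate other than $e$ is then multiplied by a positive power of $\lambda$. So $\norm z^2$ has a nonzero derivative along the graph wherever it equals $2$. The eight real constraints thus have independent gradients, and all points are regular.

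We construct a feasible state from an analytic disc whose boundary and center both satisfy the constraints. For other obstructions to Hermitian sums of squares, see Ref.~\cite{DP}. For small $h>0$, define the first eight coordinates $\zeta(t)$ by
\begin{equation}
\begin{gathered}
e=1,\quad s=\sqrt h,\quad p=h(1+t),\quad a=ht^2,\\
b=-ht^3,\quad u=sp,\quad v=h^2,\quad w=h^2(t+t^2).
\end{gathered}
\end{equation}
The equations $v=s^2\bar p+a\bar b$ and $w=a\bar p$ hold for $|t|=1$ and also for $t=0$. Put $R(t)=2-\norm{\zeta(t)}^2=1-h+O(h^2)$. For these values of $t$, the vector $z=(\zeta(t),\mathrm e^{\mi\varphi}\sqrt{R(t)})/\sqrt2$ lies in $\cV$ and has $f=h^3(1+\re t)^2$. The average of $\proj z^{\otimes N}$ over $\varphi$ is the $N$-feasible state
\begin{equation}
\Omega(t)=2^{-N}\sum_{j=0}^NR(t)^j\proj{g_j(t)},
\end{equation}
where $g_j(t)$, the coefficient of $r^j$ in $(\zeta(t),r)^{\otimes N}$, is a polynomial in $t$. With $\oint$ denoting the average over $|t|=1$, let
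\begin{equation}
\Phi'=\oint\big|1-\tfrac23t\big|^2\,\Omega(t)-\tfrac{11}{12}\,\Omega(0).
\end{equation}
This operator is supported on the symmetric subspace and obeys Eq.~\eqref{eq:feasible}.

It remains to check positivity. The mean value property and the Cauchy--Schwarz inequality give
\begin{equation}
\proj{g_j(0)}\le\oint\big|1-\tfrac23t\big|^2\proj{g_j(t)}.
\end{equation}
Choose $h=\varepsilon/\sqrt N$ with a small absolute constant $\varepsilon$. Since $R(t)/R(0)=1+O(h^2)$, we have $R(t)^j\ge\frac{11}{12}R(0)^j$ for all $j\le N$. Therefore $\Phi'\ge0$.

Finally, $\oint|1-\frac23t|^2=\frac{13}9$ and $\oint|1-\frac23t|^2(1+\re t)^2=\frac56$. Normalizing $\Phi'$, we obtain
\begin{equation}
\xi_N\ge\frac{\frac{11}{12}-\frac56}{\frac{13}9-\frac{11}{12}}\,h^3=\frac{3\varepsilon^3}{19}\,N^{-3/2}.
\end{equation}

\subsection{An instance with rate $N^{-2}$}\label{sec:ex2}

Let $k=1$ and $z=(e,b,a_1,a_2,r_1,r_2)\in\dC^6$, with
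\begin{equation}
|e|^2=|b|^2=|a_1|^2+|r_1|^2=|a_2|^2+|r_2|^2.
\end{equation}
The constraint operators are scalar on each of four blocks, and no block of a feasible vector vanishes. By the criterion of Sec.~III\,A, all points are strongly regular. With $\alpha_i=e-a_i$ and $\beta=e-b$, we maximize $-f$ for
\begin{equation}
f=|\alpha_1+\alpha_2|^2+2|\beta|^2+2\im(\bar\alpha_1\beta).
\end{equation}
In the chart $e=1$ we have $0\le\re\alpha_1\le|\alpha_1+\alpha_2|$, $|\im\alpha_1|\le1$, and $2\re\beta=|\beta|^2$. Thus
\begin{equation}
2|\im(\bar\alpha_1\beta)|\le2|\alpha_1+\alpha_2||\beta|+|\beta|^2,
\end{equation}
so $f\ge0$. Equality holds at $a_1=a_2=b=1$, whence $\xi=0$. In Appendix~\ref{app:ex2} we prove that $\xi_N\ge cN^{-2}$.

\section{Rates for general constraints}

Without regularity the convergence is still polynomial, but the exponent can be extremely small. Some hypothesis in Theorems~\ref{thm:regular} and \ref{thm:strong} is therefore necessary. This differs from the real SOS hierarchy, whose general rate does not deteriorate with the dimension \cite{Blomenhofer}.

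\begin{theorem}\label{thm:general}
Every instance satisfies $\xi_N-\xi=O(N^{-\alpha})$ with $\alpha=81^{-nk}$. For all $n\ge64$ and $1\le k\le n/2$, there is an instance with $\xi_N-\xi\ge cN^{-\alpha'}$, where $c>0$ and $\alpha'=2^{-nk/32}$.
\end{theorem}

The upper bound is a routine combination of Eq.~\eqref{eq:condition} with an effective {\L}ojasiewicz inequality \cite{KS}. For the lower bound we find linear constraints that force a variable to vanish, while level $N$ still allows it to be of order $1/N$. Further constraints amplify this defect by taking on the order of $nk$ successive square roots. See Appendix~\ref{app:general} for the proof.

\section{Conclusion}

We have replaced the asymptotic completeness of the symmetric-extension hierarchy for complex rank-constrained SDPs by sharp rates. The worst-case error is $\Theta(N^{-3/2})$ for regular constraints and $\Theta(N^{-2})$ for strongly regular ones. For arbitrary constraints and $k\le n/2$, the worst-case exponent is $2^{-\Theta(nk)}$.

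Some questions remain. First, our constants depend on the dimension and on the conditioning of the constraints, and we have not estimated them. Second, the exponents are sharp over whole classes of instances, and particular feasible sets, such as the unitary channels, may allow faster convergence. Third, adding PPT constraints preserves our upper bounds, but our lower bounds do not apply to that stronger hierarchy. It would be useful to know how many parties must be transposed to improve the exponents.

\appendix

\section{Proof of Observation~\ref{obs:sard}}\label{app:sard}

Consider the real-analytic map $g(z)=\Lambda(\Tr_2\proj z)$ on the unit sphere, and let $s$ be the maximal rank of its differential. The set $S$ where the rank is smaller than $s$ has measure zero. By Sard's theorem in the form of Ref.~\cite[Theorem 3.4.3]{Federer}, $g(S)$ has zero $s$-dimensional Hausdorff measure. Outside $S$, the rank theorem shows that $g$ is locally a submersion onto an $s$-dimensional manifold. Hence $g^{-1}(g(S))$ has measure zero.

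Let $z_0$ lie outside this set and let $g(x)=g(z_0)=Y$. Then $x\notin S$, so $s$ real components of $g-Y$ have independent gradients $2Q_jx$. By the rank theorem, all other components are functions of these near $x$. Thus $x$ is regular.

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Regular points form an open subset of $\cV$, and so do strongly regular points. Fix a compact neighborhood $\cU\subset\cV$ of the maximizers that consists of points of the assumed type. For the uniform statements take $\cU=\cV$; then no constant below depends on $X$. The symbols $C$ and $O(\cdot)$ never depend on $\ell$, the state, or $y$. Real subspaces carry the inner product $\re\braket\cdot\cdot$.

Let $\nu(y)=\max\{|\form yQ|\mid Q\in\cQ,\ \norm Q\le1\}$. At a regular point, the vectors $Q_jx$ from the definition span $\cQ x$, because every $Qx$ is normal to $\cV$ and orthogonal to $x$. Covering $\cU$ by finitely many neighborhoods and using the implicit function theorem, we get two facts.
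\begin{itemize}
\item[(i)] For unit vectors $y$ close enough to $\cU$, we have $\dist(y,\cV)\le C\nu(y)$.
\item[(ii)] For $x\in\cU$, the real space $\cQ x$ has an orthonormal basis $u_j=Q_jx$ with $Q_j\in\cQ$ and $\norm{Q_j}\le C$, such that these $Q_j$ define $\cV$ within distance $1/C$ of $x$.
\end{itemize}

Split the parties after the first into two blocks of size $\ell$. Let $\widehat G$ and $\widehat G'$ be the averages of a single-party operator $G$ over the first and the second block. For Hermitian $R=P_zRP_z$,
\begin{equation}
\mean{\widehat R^2}=(1-\tfrac1\ell)\mean{R\otimes R}+\tfrac1\ell\mean{R^2}\le\norm R^2\eta(z).
\label{eq:Rsq}
\end{equation}
In particular, $\delta(z):=\mean{P_z}$ satisfies $\delta(z)^2\le\eta(z)$. Let $\omega$ be the single-party marginal.

\subsection{Choice of a center}

We may assume that $\mean\tX>\xi$ and that $\eta(y)$ is below a small constant, since otherwise Eq.~\eqref{eq:local} is trivial. We have $\norm{\omega-\proj y}_1\le2\sqrt{\delta(y)}$. Hence $\nu(y)\le2\sqrt{\delta(y)}$ and $\form y\tX\ge\xi-2\sqrt{\delta(y)}$. By compactness, $y$ is then as close as we wish to a maximizer. If $\cU=\cV$, we only use that $y$ is close to $\cV$. By (i), some $x'\in\cV$ has $\norm{x'-y}^2\le C\delta(y)$.

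For a unit vector $z$, let $\theta_z=\norm{P_z-P_y}$, so that $\theta_z^2=1-|\braket zy|^2\le\norm{z-y}^2$. Then
\begin{equation}
P_z\le2P_y+2\theta_z^2\I,\qquad P_z+P_y\ge\tfrac12\theta_z^2\I.
\end{equation}
Let $x$ minimize $\delta$ on $\cV$. The first inequality gives $\delta(x)\le\delta(x')\le C\delta(y)$. The second then gives $\theta_x^2\le C\delta(y)$, so $x\in\cU$ after a change of phase. It also follows that $P_x\le2P_y+C\delta(y)\I$. Adding $\I/\ell$ and taking tensor squares yields $\eta(x)\le C\eta(y)$.

It therefore suffices to prove Eq.~\eqref{eq:local} with $x$ in place of $y$. From now on we write
\begin{equation}
P=P_x,\quad\eta=\eta(x),\quad\tau=P\omega P,\quad\delta=\Tr\tau,
\end{equation}
and we may assume that $\delta\le\sqrt\eta\le1/2$.

\subsection{Expansion of the objective function}

Let $\cN=\cQ x\subset x^\perp$, let $\cT$ be its real orthogonal complement in $x^\perp$, and let $\pi:x^\perp\to\cT$ be the real orthogonal projection. For $a,u\in x^\perp$ define
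\begin{equation}
\lambda_a(u)=\re\braket au,\qquad E_a=\tfrac12(\ket x\bra a+\ket a\bra x).
\end{equation}
With $u_j,Q_j$ from (ii) and $R_j=PQ_jP$, we have
\begin{equation}
Q_j=2E_{u_j}+R_j.
\label{eq:split}
\end{equation}

Put $M=\xi\I-\tX+\sum_j\re(\bra{u_j}\tX\ket x)Q_j$ and $M_0=\form xM$. Then $\norm M\le C$, the form of $M$ is nonnegative on $\cV$, and $\re\bra xM\ket{u_j}=0$. The vectors of $\cT$ are tangent to $\cV$, so the minimality of $\delta(x)$ gives $P\omega x\in\cN$. The off-diagonal blocks of $\omega$ therefore drop out of $\Tr(M\omega)$, and
\begin{equation}
\xi-\mean\tX=(1-\delta)M_0+\Tr(M\tau).
\label{eq:gap}
\end{equation}

For small $v\in\cT$, the implicit function theorem gives a solution $z=x+v+\sum_jn_ju_j$ of $\form z{Q_j}=0$ with real $n_j=-\frac12\form v{R_j}+O(\norm v^3)$. By (ii), $\form zM\ge0$. Expanding, we find
\begin{equation}
\begin{aligned}
M_0&+2\re\bra xM\ket v+\form vM\\
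&+\phi(v)+C\norm v^4\ge0,
\end{aligned}
\label{eq:taylor}
\end{equation}
where $\phi$ is the cubic form on $x^\perp$ given by
\begin{equation}
\phi(u)=-\sum_j\lambda_{PMu_j}(u)\form u{R_j}.
\end{equation}
After increasing $C$, Eq.~\eqref{eq:taylor} holds for all $v\in\cT$. We will integrate it against a suitable positive measure.

\subsection{Formal moments}

Define a linear functional $L$ on real polynomials of degree at most three on $x^\perp$ by
\begin{equation}
L(\lambda_{a_1}\cdots\lambda_{a_p})=\mean{E_{a_1}\otimes\cdots\otimes E_{a_p}}.
\end{equation}
It is well defined because the right-hand side is real multilinear and symmetric. We have $|\braket au|^2=\lambda_a^2+\lambda_{\mi a}^2$. On the symmetric subspace, $E_a\otimes E_a+E_{\mi a}\otimes E_{\mi a}$ has the same matrix elements as $\proj a\otimes(\I-P)$. For Hermitian $R=PRP$ this gives
\begin{equation}
\begin{aligned}
L(\form uR)&=\Tr(R\tau)+O(\eta\norm R),\\
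L(\lambda_a\form uR)&=\mean{E_a\otimes R}+O(\eta\norm a\norm R).
\end{aligned}
\label{eq:dictionary}
\end{equation}

For $\norm b,\norm c,\norm R\le1$ we claim that
\begin{align}
|\mean{E_a\otimes R}|&\le\sqrt{\eta\form a\tau},\label{eq:m1}\\
|L(\lambda_a\lambda_b\lambda_c)|&\le\sqrt{\eta\form a\tau},\label{eq:m2}\\
|L(\lambda_a\lambda_b\lambda_c)|&\le C\eta\norm a\quad\text{if }a\in\cN.\label{eq:m3}
\end{align}
To see this, let $W=\ket x\bra b$. Convexity of the squared norm gives $\widehat W^\dagger\widehat W\le\widehat P$, and also $[\widehat W,\widehat W^\dagger]\le\I/\ell$. Hence
\begin{equation}
(\widehat E_b)^2\le\tfrac12(\widehat W^\dagger\widehat W+\widehat W\widehat W^\dagger)\le\widehat P+\I/\ell.
\label{eq:Esq}
\end{equation}
For Hermitian $H$ acting on the two blocks, the Cauchy--Schwarz inequality gives
\begin{equation}
|\mean{E_a\otimes H}|\le\big|\big\langle\ket x\bra a\otimes H\big\rangle\big|\le\sqrt{\mean{H^2}\form a\tau}.
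\end{equation}
Taking $H=\widehat R$ with Eq.~\eqref{eq:Rsq} proves Eq.~\eqref{eq:m1}. Taking $H=\widehat E_b\widehat E_c'$ with Eq.~\eqref{eq:Esq} proves Eq.~\eqref{eq:m2}. By Eqs.~\eqref{eq:feasible} and \eqref{eq:split},
\begin{equation}
2L(\lambda_{u_j}\lambda_b\lambda_c)=-\mean{R_j\otimes\widehat E_b\widehat E_c'}.
\end{equation}
Its modulus is at most $\norm{R_j}\mean{P\otimes(\widehat E_b)^2}^{1/2}\mean{P\otimes(\widehat E_c')^2}^{1/2}\le C\eta$, which proves Eq.~\eqref{eq:m3}.

Now let $\cW$ be the real span of $\{\proj t\mid t\in\cT\}$. Applying $L$ entrywise, define
\begin{equation}
\tau_0=L(\proj{\pi u})\in\cW.
\end{equation}
We have $\pi u=u-\sum_j\lambda_{u_j}(u)u_j$. By Eqs.~\eqref{eq:feasible} and \eqref{eq:split}, $2L(\lambda_a\lambda_{u_j})=-\mean{E_a\otimes R_j}$ and $4L(\lambda_{u_i}\lambda_{u_j})=\mean{R_i\otimes R_j}=O(\eta)$. For Hermitian $G=PGP$, expanding $\form{\pi u}G$ therefore yields
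\begin{equation}
\Tr[G(\tau_0-\tau)]=\sum_j\mean{E_{Gu_j}\otimes R_j}+O(\eta\norm G).
\end{equation}
We use this identity in three ways. For general $G$, Eq.~\eqref{eq:m1} and $\delta\le\sqrt\eta$ give
\begin{equation}
\norm{\tau_0-\tau}_1\le C\eta^{3/4}.
\label{eq:close}
\end{equation}
For $G=\proj a$, Eq.~\eqref{eq:m1} and the inequality of arithmetic and geometric means give a constant $C_0$ with
\begin{equation}
\tau_0\ge\tfrac12\tau-C_0\eta P.
\label{eq:almostpos}
\end{equation}
For $G=PMP$, Eqs.~\eqref{eq:dictionary} and \eqref{eq:m3} give
\begin{equation}
\Tr(M\tau)=\Tr(M\tau_0)+L(\phi\circ\pi)+O(\eta).
\label{eq:cubic}
\end{equation}

\subsection{The regular case}

Let $\tau_1=\tau_0+C_0\eta P\ge0$. For $t\in\cT$ the numbers $\braket{u_j}t$ are purely imaginary, so $\bra{u_i}\tau_0\ket{u_j}$ is real. Consequently the vectors
\begin{equation}
c_j=\sqrt{\tau_1}\,u_j\oplus\sqrt{C_0\eta}\;\overline{u_j}\in\dC^D\oplus\dC^D
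\end{equation}
have a real Gram matrix. The Gram--Schmidt procedure gives an orthonormal basis in which they have real coordinates. Multiplying it by $\mi$, we get an orthonormal basis $e_\alpha=e_\alpha'\oplus e_\alpha''$ with $\re\braket{c_j}{e_\alpha}=0$.

The vectors $v_\alpha=\sqrt{\tau_1}\,e_\alpha'\in x^\perp$ satisfy
\begin{equation}
\sum_\alpha\proj{v_\alpha}=\tau_1,\qquad\sum_\alpha\lambda_{u_j}(v_\alpha)^2\le C_0\eta.
\end{equation}
Thus $\sum_\alpha\norm{v_\alpha-\pi v_\alpha}^2\le C\eta$, while $\sum_\alpha\norm{v_\alpha}^2\le C\sqrt\eta$ by Eq.~\eqref{eq:close}. For $\tau_2=\sum_\alpha\proj{\pi v_\alpha}$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:close} give $\norm{\tau_2-\tau}_1\le C\eta^{3/4}$.

Rescaling the vectors $\pm\pi v_\alpha$, we obtain an even positive measure on $\cT$ with mass $1-\delta$ and $\int\proj v=\tau_2$, supported where $\norm v^2=\Tr(\tau_2)/(1-\delta)\le C\sqrt\eta$. If $\tau_2=0$, it is a point mass at zero. Integrating Eq.~\eqref{eq:taylor} gives $(1-\delta)M_0+\Tr(M\tau_2)\ge-C\eta$. By Eq.~\eqref{eq:gap}, $\xi-\mean\tX\ge-C\eta^{3/4}$, as claimed.

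\subsection{The strongly regular case}

We need an elementary construction of measures with prescribed third moments.

\begin{lemma}\label{lem:moments}
Let $\sigma_1,\dots,\sigma_d>0$, and let $T$ be a real symmetric tensor. Suppose that $\sigma_i^2\le\kappa$ and $|T_{ijl}|\le\kappa\sigma_i$ for all $i,j,l$. Then there is a positive measure on $\dR^d$ with mass at most $1/2$, first moments zero, second moments $\Sigma=\operatorname{diag}(\sigma_i^2)$, third moments $T$, and $\int\norm v^4\le C_d\kappa^2$.
\end{lemma}

\begin{proof}
For each ordered triple with $T_{ijl}\ne0$, let $\sigma=\min(\sigma_i,\sigma_j,\sigma_l)$ and $s=\operatorname{sgn}(T_{ijl})\,d^2\kappa/\sigma$. Distribute the mass $p=T_{ijl}/(6s^3)$ equally over the four choices of signs in
\begin{equation}
s(\epsilon e_i+\epsilon'e_j+\epsilon\epsilon'e_l),\qquad\epsilon,\epsilon'=\pm1,
\end{equation}
where the $e_i$ are the standard basis vectors. The first moments vanish. The second moments are $ps^2(e_ie_i^T+e_je_j^T+e_le_l^T)$. The third moments are $T_{ijl}$ times the symmetrization of $e_i\otimes e_j\otimes e_l$. This also holds when indices coincide.

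Since $|T_{ijl}|\le\kappa\sigma$, we have $p\le1/(6d^6)$, $ps^2\le\sigma^2/(6d^2)$, and $ps^4\le d^2\kappa^2/6$. The sum over all triples thus has mass at most $1/6$, third moments $T$, and a diagonal matrix of second moments that is at most $\Sigma/2$. Write its difference from $\Sigma$ as $\operatorname{diag}(\sigma_i'^2)$, and add the mass $1/(6d)$ at each point $\pm\sqrt{3d}\,\sigma_i'e_i$.
\end{proof}

Let $\cT^c=\cT+\mi\cT$, and let $J\in\cW$ be the sum of $\proj t$ over a real orthonormal basis of $\cT$. The operator $J$ is independent of the basis, depends continuously on $x$, and has range $\cT^c$. The complement of $\cT^c$ in $x^\perp$ is $\cN\cap\mi\cN$, whose dimension is locally constant by strong regularity. Hence the nonzero eigenvalues of $J$ are bounded below uniformly on $\cU$. This is the only place where strong regularity is used. By Eq.~\eqref{eq:almostpos}, for a large constant $C_1$ the operator $\tau'=\tau_0+C_1\eta J\in\cW$ satisfies
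\begin{equation}
\form a{\tau'}\ge\tfrac12\form a\tau+\eta\norm a^2\qquad\forall a\in\cT^c.
\label{eq:dominate}
\end{equation}

We next realize $\tau'$ by a real covariance on $\cT$. Working in $\cT^c$, put $\cT'=\tau'^{-1/2}\cT$ and split it orthogonally as $\cT'=\mathcal C\oplus\mathcal R$, where $\mathcal C=\cT'\cap\mi\cT'$. A real basis of $\mathcal R$ is a complex basis of $\cT^c\ominus\mathcal C$. Let $B$ be the invertible matrix with these columns. Since $\tau'\in\cW$, the identity on $\cT^c$ is a real combination of operators $\proj t$ with $t\in\cT'$. Compressing to $\cT^c\ominus\mathcal C$ gives $\I=BSB^\dagger$ with $S$ real, so $B^\dagger B=S^{-1}$ is real. A real orthonormal basis of $\mathcal R$ is therefore a complex orthonormal basis of $\cT^c\ominus\mathcal C$.

Give the vectors of this basis the weight $1$. Add the vectors $c$ and $\mi c$ with weight $1/2$, where $c$ runs over a complex orthonormal basis of $\mathcal C$. The result is a real orthonormal basis $t_\alpha'$ of $\cT'$ with weights $w_\alpha\ge1/2$. The vectors $t_\alpha=\tau'^{1/2}t_\alpha'$ form a basis of $\cT$ with $\sum_\alpha w_\alpha\proj{t_\alpha}=\tau'$. Let $\Sigma$ be the real second-moment matrix of the weighted points $t_\alpha$. Every measure on $\cT$ with second moments $\Sigma$ then has $\int\proj v=\tau'$.

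Diagonalize $\Sigma$ in a real orthonormal basis $e_i$ of $\cT$, with eigenvalues $\sigma_i^2=\sum_\alpha w_\alpha\lambda_{e_i}(t_\alpha)^2>0$. Their sum is $\Tr\tau'\le C\sqrt\eta$. The vector
\begin{equation}
a_i=\tau'^{-1/2}\sum_\alpha\lambda_{e_i}(t_\alpha)\,t_\alpha'\in\cT^c
\end{equation}
satisfies $\lambda_{a_i}(t_\alpha)=\lambda_{e_i}(t_\alpha)$ for all $\alpha$, that is, $\pi a_i=e_i$. It also satisfies $\form{a_i}{\tau'}\le2\sigma_i^2$. By Eq.~\eqref{eq:dominate},
\begin{equation}
\form{a_i}\tau\le4\sigma_i^2,\qquad\eta\norm{a_i-e_i}^2\le2\sigma_i^2.
\end{equation}
Let $T_{ijl}=L(\lambda_{e_i}\lambda_{e_j}\lambda_{e_l})$. Applying Eq.~\eqref{eq:m2} to $a_i$ and Eq.~\eqref{eq:m3} to $a_i-e_i\in\cN$, we obtain $|T_{ijl}|\le C\sqrt\eta\,\sigma_i$.

Lemma~\ref{lem:moments} now applies with $\kappa=C\sqrt\eta$. (If $\cT=0$, take the zero measure.) Add a point mass at zero to reach the total mass $1-\delta$. Integrating Eq.~\eqref{eq:taylor} gives
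\begin{equation}
(1-\delta)M_0+\Tr(M\tau')+L(\phi\circ\pi)\ge-C\eta.
\end{equation}
Since $\tau'-\tau_0=O(\eta)$, Eqs.~\eqref{eq:gap} and \eqref{eq:cubic} yield $\xi-\mean\tX\ge-C\eta$. This completes the proof of Lemma~\ref{lem:local}.

\section{The lower bound in Theorem~\ref{thm:strong}}\label{app:ex2}

We bound the growth of a hypothetical certificate near a zero of $f$, in the spirit of Stengle's argument \cite{Stengle}. Consider the instance of Sec.~\ref{sec:ex2}, and suppose that $N^2\xi_N\to0$ along a subsequence. All limits below are taken along it. Put $\varepsilon_N=\xi_N+N^{-3}$.

The dual SDP is strictly feasible, so there is no duality gap. Hence there are Hermitian $H_j$ such that $(\varepsilon_N\I-X)\otimes\I+\sum_jQ_j\otimes H_j$ has a positive semidefinite compression to the symmetric subspace, where the $Q_j$ form a basis of $\cQ$. Evaluate this on $z^{\otimes N}$ for solutions $z$ of the constraints with $e=1$, and average over the phases of $r_1$ and $r_2$. With $y_i=N(1-|a_i|^2)$, we obtain
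\begin{equation}
N^2(f+4\varepsilon_N)=\sum_{p,q\ge0}y_1^py_2^q\norm{G_{pq}(b,a_1,a_2)}^2
\label{eq:certificate}
\end{equation}
for $|a_i|\le1=|b|$. The sum is finite, and the $G_{pq}$ are vector-valued holomorphic polynomials of degree at most $N$.

Write $b=w_0$ and $a_i=(1-1/N)w_i$. If all $|w_i|=1$, then $y_1,y_2\ge1$ and $|1+N(1-w_i)|^2\ge1+N^2|1-w_i|^2$. On this torus, Eq.~\eqref{eq:certificate} therefore gives
\begin{equation}
\norm{G_{pq}}\le C\prod_{i=0}^2|1+N(1-w_i)|.
\end{equation}
Suppose that a polynomial $g$ of degree at most $N$ in one variable satisfies $\norm{g(w)}\le|1+N(1-w)|$ on the unit circle. By the maximum principle, the same bound holds inside. On the circle the bound equals $|(N+1)w-N|$, so the maximum principle gives $\norm{g(w)}\le|w|^N|(N+1)w-N|$ outside. Hence $\norm{g(w)}\le(1+2R)\mathrm e^R$ for $|w-1|\le R/N$.

Apply this to the three variables in turn, and substitute $b=\mathrm e^{\mi s_0/N}$ and $a_i=\mathrm e^{\mi s_i/N}$. We find that the $G_{pq}$ are bounded on compact sets of $s=(s_0,s_1,s_2)\in\dC^3$, uniformly in $N$. By Cauchy's estimates, so are their derivatives.

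For real $s_0$, the left-hand side of Eq.~\eqref{eq:certificate} converges, together with its derivatives, to
\begin{equation}
f_\infty=|s_1+s_2|^2+2s_0^2-2s_0\im s_1.
\end{equation}
For real $t$, $f_\infty$ vanishes at $(0,t,-t)$, so $G_{00}(0,t,-t)\to0$. Taylor's formula with small $t$ and the uniform bounds give
\begin{equation}
G_{00}(0)\to0,\qquad(\partial_1-\partial_2)G_{00}(0)\to0.
\end{equation}
At $(0,\mi t,0)$ with $t>0$ we have $y_1\to2t$ and $f_\infty=t^2$, so $\limsup\norm{G_{10}(0,\mi t,0)}^2\le t/2$. Letting $t\to0$ shows that $G_{10}(0)\to0$. In the same way, $G_{01}(0)\to0$.

Now apply $\mathcal D=\partial_{s_0}(\partial_{\im s_1}-\partial_{\im s_2})$ to Eq.~\eqref{eq:certificate} at $s=0$. The left-hand side tends to $-2$. The terms with $p+q\ge2$ contribute zero, and the others give
\begin{equation}
\begin{aligned}
&2\re\braket{G_{00}}{\mathcal DG_{00}}+2\re\braket{\partial_0G_{00}}{\mi(\partial_1-\partial_2)G_{00}}\\
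&+4\re\braket{G_{10}}{\partial_0G_{10}}-4\re\braket{G_{01}}{\partial_0G_{01}}.
\end{aligned}
\end{equation}
This tends to zero, a contradiction. Thus $\liminf N^2\xi_N>0$. Since $\xi_N$ is nonincreasing, $\xi_N\ge cN^{-2}$ for all $N$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Upper bound}

Kurdyka and Spodzieja \cite{KS} proved the following. If $F$ is a polynomial map of degree $d$ on $\dR^s$ with a nonempty zero set, then $\dist(z,F^{-1}(0))^{d(6d-3)^{s-1}}\le C\norm{F(z)}$ on each compact set. With $d=2$ and $s=2nk$, this gives $\dist(z,\cV)\le C\nu(z)^\alpha$ for unit vectors $z$, where $\alpha=81^{-nk}$ and $\nu$ is as in Appendix~\ref{app:local}.

Measure $r=N-1$ parties as in Sec.~II\,C. Let $1-\delta$ be the largest eigenvalue of the remaining state $\Phi_y$, with eigenvector $z$. Then $\norm{\Phi_y-\proj z}_1=2\delta$, so $\nu(z)\le2\delta$ and $\Tr(\tX\Phi_y)\le\xi+C\delta^\alpha$. By Eq.~\eqref{eq:condition}, $\dE\,\delta\le D/N$. Jensen's inequality gives the claim.

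\subsection{The instance}

Repeated squaring is the classical source of large {\L}ojasiewicz exponents \cite{Kollar}. We pack many squarings into one Gram matrix by an ordering similar to Strassen's degeneration of matrix multiplication \cite{Strassen}.

View $z$ as an $n\times k$ matrix. The entries of $\rho$ are the inner products $(c,c')=\sum_lc_l\bar c_l'$ of its rows. Name $k$ rows $e_1,\dots,e_k$ and impose $(e_i,e_j)=\delta_{ij}(e_1,e_1)$. If $e_1\ne0$, a rescaling and a unitary on $\dC^k$ turn these rows into the standard basis. We state all further equations in this chart. They become linear in $\rho$ when the constant $1$ is replaced by $(e_1,e_1)$ and each coordinate $c_l$ by $(c,e_l)$.

Let $p=\lceil n/8\rceil$, $q=\lceil k/4\rceil$, and $K=pq$. Take rows $a_1,\dots,a_p$ whose first $q$ coordinates are real numbers $x_{i,l}$ and whose other coordinates vanish. Put $x_{i,l}=0$ outside this range. Take rows $b_2,\dots,b_{p+q}$ with $(b_j)_l=x_{j-l,l}$. Then
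\begin{equation}
(a_i,b_{i+l})=x_{i,l}^2+\sum_{d\ne0}x_{i,l+d}\,x_{i-d,l+d}.
\end{equation}
Give $x_{i,l}$ the weight $2i+l$. Each product in the sum has a factor of larger weight than $x_{i,l}$. List the variables as $x_1,\dots,x_K$ by nondecreasing weight, and add a real variable $x_{K+1}$. For $x_j=x_{i,l}$, impose $x_{j+1}=(a_i,b_{i+l})$. These equations have the form
\begin{equation}
x_{j+1}=x_j^2+\sum x_{j'}x_{j''},\qquad j<j'\le K.
\label{eq:chain}
\end{equation}

Six more rows, constrained to be multiples of $e_1$, hold $x_{K+1}$ and complex numbers $g_1,g_2,g_3,h_1,h_2$. With $g_0=1$, impose for $i,j\in\{1,2\}$
\begin{equation}
\begin{gathered}
h_i=g_i\bar x_{K+1},\\
g_{i-1}\bar g_{j-1}+g_{i+1}\bar g_{j+1}+h_i\bar h_j=2g_i\bar g_j.
\end{gathered}
\label{eq:gadget}
\end{equation}
We have used $k+2p+q+5\le7n/8+8\le n$ rows, and we leave the others free. The objective function is $\re(a_1,e_1)$, which is $x_1$ in the chart.

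The second line of Eq.~\eqref{eq:gadget} expresses a matrix of rank at most one as a sum of positive semidefinite matrices. So $(1,g_1)$ is proportional to $(g_1,g_2)$, and $g_2=g_1^2$. The entry $i=j=1$ becomes $(1-|g_1|^2)^2+x_{K+1}^2|g_1|^2=0$, which forces $x_{K+1}=0$. Downward induction in Eq.~\eqref{eq:chain} gives $x_1=0$. The objective function also vanishes if $e_1=0$. The choice $g_i=1$, $h_i=x_j=0$ is feasible after normalization, so $\xi=0$.

\subsection{A feasible state}

Substitute $x_j=\varepsilon^{2^{j-1}}y_j$ with $y_1=1$. Equation~\eqref{eq:chain} becomes $y_{j+1}=y_j^2+\varepsilon F_j(\varepsilon,y)$ with polynomials $F_j$. At $\varepsilon=0$ it is solved by $y_j=1$, and the Jacobian in $y_2,\dots,y_{K+1}$ is triangular with unit diagonal. The implicit function theorem gives real solutions with $x_1=\varepsilon$ and $x_{K+1}=\varepsilon^{2^K}(1+O(\varepsilon))$. For large $N$, put $\theta=1/(3N)$ and choose a small $\varepsilon>0$ with $x_{K+1}^2=2-2\cos\theta$. Then $\varepsilon\ge cN^{-1/2^K}$.

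Let $z(t)$ have these values of $x_j$, together with $g_i=t^i$, $h_i=x_{K+1}t^i$, and zero in the free rows. For each $Q\in\cQ$, the polynomial $\form{z(t)}Q$ in $t$ and $\bar t$ is a multiple of $1-2|t|^2\cos\theta+|t|^4$. The linear functional defined by $\mathcal L(t^i\bar t^j)=\delta_{ij}\cos(j\theta)$ annihilates all such multiples. Write $z(t)^{\otimes N}=\sum_{j=0}^{3N}t^j\Psi_j$. Then
\begin{equation}
\Phi'=\mathcal L\big(\proj{z(t)}^{\otimes N}\big)=\sum_{j=0}^{3N}\cos(j\theta)\proj{\Psi_j}
\end{equation}
satisfies Eq.~\eqref{eq:feasible}. It is positive semidefinite because all these cosines lie in $[1/2,1]$.

We have $\norm{z(t)}^2=H(|t|^2)$ for a cubic $H$ with nonnegative coefficients, and $H(1)$ is bounded in $N$. Normalizing $\Phi'$ gives
\begin{equation}
\xi_N\ge\varepsilon\,\frac{\mathcal L(H^{N-1})}{\mathcal L(H^N)}\ge\frac\varepsilon{2H(1)}\ge c'N^{-1/2^K}.
\end{equation}
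Monotonicity extends this to small $N$, and $K\ge nk/32$ completes the proof.

\end{document}
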